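# Solvability of Minimum-Norm Barrier Controllers with Disjunctions Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Signal Temporal Logic (STL) task with disjunctions can be encoded by a nonsmooth control barrier function and enforced by the smallest input that satisfies a directional derivative condition. We ask whether the closed loop has a Carathéodory solution from a given state, on however short a time interval. We first give a controllable linear system with three states and two concave predicates for which it has none, although every quadratic program involved is strictly feasible. We then show that, for bilinear systems with affine predicates, the question is undecidable for a disjunction of two conjunctions and $\Sigma^1_1$-complete for a disjunction of four. Hence no algorithm, and no arithmetical condition on the data, characterizes solvability. In contrast, strictly feasible problems are locally solvable if the task has no disjunction, or if the data are analytic and the Lie derivatives of the predicates along the inputs are constant.

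## I. Introduction

A robot that must reach region $A$ or region $B$ has a choice to make. A controller based on a control barrier function (CBF) can make this choice anew at every instant, by picking the cheapest of the currently active alternatives. Such a feedback is discontinuous, so any guarantee about its trajectories presupposes that trajectories exist.

Boolean combinations of constraints were treated by nonsmooth barrier functions and differential inclusions in [2], and STL tasks by smooth time-varying CBFs in [3]. Wiltz and Dimarogonas [1] admit disjunctions in STL tasks by minimizing the input subject to a one-sided derivative condition. They avoid differential inclusions and argue that the closed loop has Carathéodory solutions [1, Lemma 5 and Corollary 6]. Later designs obtain regularity by changing the controller, either by constraining inactive predicates [4], [5] or by switching with hysteresis [6]. It is also shown in [4] that controllers which use only active constraints can have unsafe Filippov solutions if the plant is discontinuous.

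The closest existence results concern projected dynamical systems. These have Carathéodory solutions on tangentially regular sets [7], and may have none on a self-similar set made of infinitely many segments [8, Example 3.4]. For classes of complementarity and piecewise linear systems, well-posedness can be read off from Taylor coefficients [9], [10]. On the negative side, boundedness of the maximal interval of existence is undecidable for polynomial differential equations [11], and discontinuous ones can perform infinitely many computation steps in finite time [12], [13]. These results do not settle local existence for a minimum-norm controller with finitely many smooth predicates.

In this paper, we determine how far the existence claim of [1] can be repaired. It fails under the assumptions of [1] for a linear system and a single disjunction (Theorem 2). For bilinear systems with affine predicates, no effective necessary and sufficient condition can replace those assumptions, since solvability is $\Sigma^1_1$-complete (Theorem 6 and Corollary 7). For linear systems with affine predicates, the claim is true under analyticity and strict feasibility (Theorem 9), as long as no part of the barrier function is deactivated.

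Section II fixes the setting, Section III presents the results, and Section IV concludes. The proofs are in the appendix.

*Notation.* The Euclidean norm is $|\cdot|$, Lie derivatives are $L_fh$ and $L_gh$, and $\mathbb N=\{0,1,\dots\}$. We write a.e. for almost everywhere. A finite or infinite sequence is $\ge_{\rm lex}0$ if it is zero or its first nonzero entry is positive.

## II. Preliminaries

### A. System Dynamics and Tasks

We consider
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m, \tag{1}$$
on a compact time interval $\mathcal T$, with $f,g$ continuous. The system is *bilinear* if $f$ and $g$ are affine in $x$.

On an interval where no subformula is deactivated or discarded, the barrier function of [1] can be written as
$$b(t,x)=\max_{D\in\mathcal D}\ \min_{k\in D}\ b_k(t,x),\qquad b_k=h_k(x)+\gamma_k(t). \tag{2}$$
The predicate functions $h_k$ and the functions $\gamma_k$ are continuously differentiable. We call the finitely many $D\in\mathcal D$ *terms* and their elements *leaves*.

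Our negative results use only tasks
$$\mathcal F_{[0,1]}\bigvee_{D\in\mathcal D}\bigwedge_{k\in D}\big(h_k(x)\ge0\big), \tag{3}$$
which require the Boolean formula to hold at some time in $[0,1]$. For these we take $\gamma_k(t)=1-t$, as permitted by the construction in [1, Section III-A].

### B. Minimum-Norm Controllers

A term $D$ is *active* at $(t,x)$ if $\min_{k\in D}b_k=b$. Its *active leaves* then form the set $A_D=\{k\in D: b_k=b\}$. Let $\alpha:\mathbb R\to\mathbb R$ be continuous and strictly increasing with $\alpha(0)=0$. Put
$$a_k=(L_gh_k)^T,\qquad c_k=-\alpha(b)-L_fh_k-\dot\gamma_k,\qquad \dot b_k(u)=a_k\cdot u+L_fh_k+\dot\gamma_k .$$
The right derivative of $b$ under the input $u$ is at least $-\alpha(b)$ exactly when $u$ lies in
$$\mathcal U=\bigcup_{D\text{ active}}\mathcal U_D,\qquad \mathcal U_D=\{u: a_k\cdot u\ge c_k\ \ \forall k\in A_D\}.$$
The *exact controller* [1, (9)] minimizes $|u|$ over $\mathcal U$. Other positive definite weights reduce to this case by a change of input coordinates.

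The *sectioned controller* [1, (16)–(17)] solves one quadratic program for each active leaf $k\in A_D$ and applies the cheapest result. For a task (3), this program requires $\dot b_k\ge-\alpha(b)$, $\dot b_k\le\dot b_l$ for $l\in A_D$, and $\dot b_k\ge \dot b_l$ for the active leaves $l$ of the other active terms. The union of these feasible sets lies in $\mathcal U$ and contains
$$\mathcal U^\flat=\{u\in\mathcal U:\ \text{for each active }D,\ \dot b_k(u)\text{ is the same for all }k\in A_D\}.$$
The following definition therefore covers both controllers.

**Definition 1.** A *minimum-norm controller* is given by sets $\mathcal V(t,x)$ with $\mathcal U^\flat\subseteq\mathcal V\subseteq\mathcal U$. A *(Carathéodory) solution* is an absolutely continuous $x$ with an integrable $u$ such that, for a.e. $t$, (1) holds and $u(t)$ minimizes $|u|$ over $\mathcal V(t,x(t))$. The controller is *solvable from* $(t_0,x_0)$ if a solution with $x(t_0)=x_0$ exists on some $[t_0,t_0+\varepsilon]$, $\varepsilon>0$.

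Ties may be broken arbitrarily, even with memory.

**Lemma 1.** Along any trajectory of (1), for a.e. $t$, every active leaf satisfies $\dot b_k(u(t))=\frac{d}{dt}b(t,x(t))$. Consequently:

1. A solution for $\mathcal U$ is a solution for every $\mathcal V$.
2. Along a solution for any $\mathcal V$, for a.e. $t$, the input lies in $\mathcal U_D$ for every active $D$ and minimizes $|u|$ over $\mathcal U^\flat$. Moreover, $\{b\ge0\}$ is forward invariant.

**Assumption 1 (Strict feasibility).** Wherever $b\ge0$, each active term $D$ admits an input $u$ with $a_k\cdot u>c_k$ for all $k\in A_D$.

We call an instance (1), (3) *regular* if $\alpha(s)=s$, Assumption 1 holds, each $h_k$ is concave with $L_gh_k\neq0$ everywhere, and $b(t,\cdot)$ has no local maximum. Regular instances satisfy Assumptions 1–3 of [1], with $b_{\min}=2$.

### C. Computability

A set $\mathcal W\subseteq\mathbb N$ is *arithmetical* if it can be defined with quantifiers over integers only. It is $\Sigma^1_1$ if, in addition, one leading existential quantifier over integer sequences is allowed. We use two classical facts.

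**(F1)** Every $\Sigma^1_1$ set has the form $\{e: T_e\text{ has an infinite path}\}$ for a uniformly decidable family of trees $T_e$ of finite integer sequences. There are $\Sigma^1_1$-complete sets, and they are not arithmetical [14, Ch. 16].

**(F2)** For every recursively enumerable $E\subseteq\mathbb N^k$ there is an integer polynomial $P$ such that $\nu\in E$ if and only if $P(\nu,n)=0$ for some tuple $n$ of natural numbers [15].

## III. Main Results

### A. A Task Without Closed-Loop Solution

Consider the controllable linear system and the predicates
$$\begin{gathered}\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=x_1-5x_2,\\ h_1=x_1-1,\qquad h_2=x_1-1+x_3-\tfrac12(x_1-x_2)^2 .\end{gathered}\tag{4}$$

**Theorem 2.** System (4) with the task $\mathcal F_{[0,1]}(h_1\ge0\vee h_2\ge0)$ and $\alpha(s)=s$ is a regular instance, and $b(0,0)=0$. No minimum-norm controller is solvable from $(0,0)$.

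The task itself is easy: the input $(1,0)$ satisfies it and keeps $h_1=h_2$. Along this trajectory, however, the second disjunct is strictly cheaper at every $t>0$, so a solution cannot postpone using it. Using it raises $x_2$, and the drift then pushes $h_2$ below $h_1$ for good. If it is used from $t=0$ on, this happens immediately. The closed loop thus has to make a first move at a first positive time, as in Benardete's paradox [16].

*Remark 1.* Adding $\exp(-t)$ to the functions $\gamma_k$ leaves $\dot b+b$, and hence the controller, unchanged. With the deadline $2$ in place of $1$, the same failure therefore occurs at a point with $b=1$, in the interior of the safe set.

### B. Construction of Closed Loops from Singular Equations

We now use this obstruction as a test. Conjunctions let the closed loop follow a differential equation with many solutions, and disjunctions eliminate the unwanted ones.

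**Definition 2.** A *singular system* is
$$G_j(t,y)\,\dot y_j=F_j(t,y),\quad j=1,\dots,J,\qquad y(0)=0, \tag{5}$$
together with an output $R(t,y)$. Here $G_j,F_j,R$ are integer polynomials in $t$, $y$ and a parameter $e$, and they vanish whenever $(t,y)=(0,0)$. A *solution* is an absolutely continuous $y$ on some $[0,\varepsilon]$ that satisfies (5) a.e. It is *slow* if $|\dot y_j|\le|G_j|$ a.e. for all $j$. It is *persistent* if $R(t,y(t))$ does not vanish identically on any $[0,\varepsilon']$, $\varepsilon'>0$.

To (5) we associate the following control system, with inputs $u_0,\dots,u_J,v_1,v_2$:
$$\begin{aligned}&\dot\tau=1,\quad \dot e=0,\quad \dot\rho=u_0,\quad \dot y_j=u_j,\quad \dot p_j=G_ju_j-F_j,\quad \dot\mu=\textstyle\sum_jp_j^2,\\ &\dot z_1=v_1,\quad \dot q_1=\mu v_1-z_1,\qquad \dot z_2=v_2,\quad \dot q_2=\tau^2v_2-z_2-R^2 .\end{aligned}\tag{6}$$
The polynomials are evaluated at $(\tau,y)$, and all states except $e$ start at zero. The task (3) has one term for each $\theta\in\{0,1\}^2$, with leaves
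$$h_{\theta\sigma}=\rho-1-\textstyle\sum_j\sigma_jp_j+\theta_1q_1+\theta_2q_2,\qquad\sigma\in\{-1,1\}^J .$$
Its barrier function is
$$b=\rho-t-\textstyle\sum_j|p_j|+\max\{q_1,0\}+\max\{q_2,0\}. \tag{7}$$

The pair $(z_1,q_1)$ rules out a solution unless $p\equiv0$ initially, that is, unless (5) holds. The pair $(z_2,q_2)$ rules it out unless $y$ is persistent. Both effects follow from one lemma.

**Lemma 3.** Let $\mu$ be continuous and nondecreasing on $[0,\varepsilon]$ with $\mu(0)=0$ and $\mu(t)=o(t)$. Let $\lambda$ be measurable with values in $[\frac12,2]$. Suppose that $z,q$ are absolutely continuous, $z(0)=q(0)=0$, and a.e.
$$\dot z=v,\qquad\dot q=\mu v-z,\qquad v=\begin{cases}0,&q<0,\\ \lambda\mu,&q\ge0.\end{cases}$$
Then $\mu$ vanishes on some $[0,\varepsilon']$, $\varepsilon'>0$.

**Proposition 4.** For every singular system there are a regular bilinear instance with integer coefficients, affine predicates and four terms, and a computable sequence of integer states $x_e$ with $b(0,x_e)=0$, such that for every $e\in\mathbb N$:

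1. If (5) has a slow persistent solution, then every minimum-norm controller is solvable from $(0,x_e)$.
2. If some minimum-norm controller is solvable from $(0,x_e)$, then (5) has a persistent solution.

If the word "persistent" is deleted in both statements, two terms suffice.

### C. Undecidability

Let $\Phi(\omega,\omega')$ be an integer polynomial in $\omega,\omega'\in\mathbb R^K$ and the parameter $e$. A *run* is an infinite sequence with $\Phi(\omega_l,\omega_{l+1})=0$ for all $l$. It is *recurrent* if the first component of $\omega_l$ is nonzero for infinitely many $l$.

Let $\delta\ge1$ bound the degree of $\Phi$. We encode runs by the following singular system, whose unknowns are the scalars $C,S,w_0,w_1,w_2$ and the vectors $Y,Z\in\mathbb R^K$:
$$t\dot C=3C+S,\qquad t\dot S=3S-C,\qquad 0\cdot\dot w_0=C^2+S^2-t^6, \tag{8a}$$
$$tS\,\dot Y=2(3S-C)Y,\qquad tC\,\dot Z=2(3C+S)Z, \tag{8b}$$
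$$\begin{aligned}(S-C)\,\dot w_1&=(CS)^{2\delta}\,\Phi(Z/C^2,\,Y/S^2),\\ (S+C)\,\dot w_2&=(CS)^{2\delta}\,\Phi(Y/S^2,\,Z/C^2).\end{aligned} \tag{8c}$$
The right-hand sides of (8c) are polynomials that vanish at the origin. The output is $R=Y_1^2+Z_1^2$.

Equations (8a) define a clock that completes infinitely many turns as $t\downarrow0$. By (8b), $Y/S^2$ and $Z/C^2$ are registers that can be overwritten at the zeros of $S$ and $C$, respectively. Equations (8c) check each transition. The run thus unfolds backwards in time, towards $t=0$.

**Lemma 5.** Every solution of (8) yields a run, which is recurrent if the solution is persistent. Conversely, every run with $|\omega_l|=O(l+1)$ yields a slow solution of (8), which is persistent if the run is recurrent.

Recurrence of nondeterministic computations is a well-known source of $\Sigma^1_1$-hardness [17]. Combining this idea with the above gives our main result.

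**Theorem 6.** For every $\Sigma^1_1$ set $\mathcal W\subseteq\mathbb N$ there are a regular bilinear instance with integer coefficients, affine predicates and four terms, and a computable sequence of integer states $x_e$ with $b(0,x_e)=0$, such that for every minimum-norm controller
$$\text{the controller is solvable from }(0,x_e)\iff e\in\mathcal W .$$
If $\mathcal W$ is recursively enumerable, two terms suffice.

**Corollary 7.** Consider bilinear systems, tasks (3) with affine predicates, and initial states, all with rational data, and let $\alpha(s)=s$. For both the exact and the sectioned controller, solvability from $t_0=0$ is $\Sigma^1_1$-complete. It remains so for one fixed regular instance with four terms, and it is undecidable for one fixed regular instance with two terms.

In particular, neither the solvable nor the unsolvable initial states of the four-term instance can be enumerated. Any family of finite, checkable certificates that is sound for existence misses some solvable case, and the same holds for nonexistence.

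### D. Solvable Classes

Two features are needed for these negative results. The first is the disjunction. The following statement is in the spirit of [7], [8] and is included for comparison.

**Proposition 8.** If (2) has a single term and Assumption 1 holds, then every minimum-norm controller is solvable from every $(t_0,x_0)$ with $b\ge0$ and $t_0<\max\mathcal T$.

The second feature is that the vectors $a_k$ vary with the state. They do so through the curvature of $h_2$ in Theorem 2 and through $g$ in Theorem 6.

**Theorem 9.** Let $f,g,h_k,\gamma_k,\alpha$ be real analytic, let every $L_gh_k$ be constant, and let Assumption 1 hold. Then, for any number of terms, every minimum-norm controller has an analytic local solution from every $(t_0,x_0)$ with $b\ge0$ and $t_0<\max\mathcal T$. If moreover $g$ is constant, the $h_k$ are affine, and $f,\alpha$ are globally Lipschitz, then a solution exists up to the end of $\mathcal T$.

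No rank condition on $g$ or on the active constraints is required. As in [9], the proof determines the Taylor coefficients of the input one at a time. To choose between terms, it minimizes their Gram matrix lexicographically, column by column.

## IV. Conclusion

Choosing the cheapest disjunct at every instant can leave a minimum-norm controller without any Carathéodory solution. For affine predicates, analytic data and strict feasibility, this never happens with a constant input matrix. With an input matrix that is affine in the state, deciding whether it happens is $\Sigma^1_1$-complete.

The negative results concern exact minimization in continuous time from specific initial states. They do not affect the safety of the solutions that do exist, and they make no claim about generic initial states or sampled implementations. We do not know whether solvability is decidable for linear systems with quadratic predicates.

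## Appendix

**Proof of Lemma 1.** The derivative of an absolutely continuous function vanishes a.e. on its zero set. Applying this to $b_k-b$ along the trajectory gives the first claim. Hence, for a.e. $t$, an input $u(t)\in\mathcal U$ lies in $\mathcal U^\flat$ and in every active $\mathcal U_D$, and $\frac d{dt}b\ge-\alpha(b)$. The statements on minimality follow from $\mathcal U^\flat\subseteq\mathcal V\subseteq\mathcal U$. Invariance holds because $\frac d{dt}b>0$ a.e. on $\{b<0\}$. ∎

**Proof of Theorem 2.** Put $d=x_1-x_2$, $q=h_2-h_1$ and $N=(1-d)^2+d^2$. Both predicates are concave. The vectors $a_1=(1,0)$ and $a_2=(1-d,d)$ never vanish, which gives Assumption 1. A local maximum of $b(t,\cdot)$ would be one of $h_1$ or $h_2$, and there is none. So the instance is regular. Each term has one leaf, so $\mathcal V=\mathcal U$.

Suppose that a solution exists on $[0,\varepsilon]$. We shrink $\varepsilon$ whenever needed. The two constraints are
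$$u_1\ge1-b,\qquad (1-d)u_1+du_2\ge1-b-d+4x_2 .$$
Their right-hand sides are positive near the origin, so the chosen constraint is tight. By Lemma 1, $\frac d{dt}b=-b$, and thus $b\equiv0$. The input is therefore a.e. one of
$$u^{\rm I}=(1,0),\qquad u^{\rm II}=\frac{1-d+4x_2}{N}\,(1-d,\ d).$$
Both tend to $(1,0)$ as $t\downarrow0$. Hence $d=t+o(t)$, so $d>0$ for $t>0$, and $x_2\ge0$. Direct computation gives
$$\dot q=-4x_2\ \text{ under }u^{\rm I},\qquad \dot q=\frac{d^2-4(1-d)x_2}{N}\ \text{ under }u^{\rm II}. \tag{9}$$

We have $u=u^{\rm I}$ a.e. on $\{q<0\}$ and $u=u^{\rm II}$ a.e. on $\{q>0\}$. On $\{q=0\}$, both terms are active and $\dot q=0$ a.e. If $u=u^{\rm I}$ at such a time $t>0$, then $x_2=0$ by (9). This gives $|u^{\rm II}|^2=(1-d)^2/N<1$, contradicting minimality. So $u=u^{\rm II}$ a.e. on $\{q\ge0\}$.

By (9), $q$ stays negative once it is negative. If it takes negative values arbitrarily close to $t=0$, then $q<0$ on $(0,\varepsilon]$. Then $u=u^{\rm I}$, $x_2\equiv0$ and $q\equiv0$, a contradiction.

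Otherwise $q\ge0$ and $u=u^{\rm II}$ on an initial interval. There $\dot x_2=t+o(t)$, so $x_2=t^2/2+o(t^2)$. Now (9) gives $\dot q=-t^2+o(t^2)$, so $q<0$ for small $t>0$, again a contradiction. ∎

**Proof of Lemma 3.** Since $v\ge0$, we have $z\ge0$, so $q$ stays negative once it is negative. If $q$ took negative values arbitrarily close to $0$, then $v=0$ a.e., and hence $z\equiv q\equiv0$, which is absurd. Thus $q\ge0$ and $\dot z=\lambda\mu$ on an initial interval.

Suppose that $\mu(t)>0$ for all $t>0$, and put $w(t)=\int_0^tz$, which is positive for $t>0$. Monotonicity of $\mu$ gives
$$0\le q(t)=\int_0^t\mu v-w(t)\le\mu(t)z(t)-w(t).$$
Hence $w\le\mu z\le2z\dot z$ a.e. Multiplying by $\dot w=z$ and integrating yields $w^2/2\le2z^3/3$, that is, $\dot w\ge(3/4)^{1/3}w^{2/3}$. So $w\ge t^3/36$. But $\ddot w\le2\mu=o(t)$ implies $w=o(t^3)$, a contradiction. Thus $\mu$ vanishes at some positive time, and by monotonicity at all earlier times. ∎

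**Proof of Proposition 4.** We first prove both implications for (6), and then make the system bilinear.

*Implication 1.* Let $y$ be slow and persistent. Apply $u_0=1$, $u_j=\dot y_j$ and $v_1=v_2=0$. Then $\rho=t$, the states $p,\mu,z_1,z_2,q_1$ vanish, and $q_2=-\int_0^tR^2<0$ for $t>0$. So $b\equiv0$.

At these states $\dot q_1=0$ for every input. Hence, for a.e. $t$, an input $\tilde u$ lies in $\mathcal U$ if and only if
$$\tilde u_0-1\ge\sum_j|G_j\tilde u_j-F_j|=\sum_j|G_j|\,|\tilde u_j-\dot y_j| .$$
The applied input $u$ satisfies this, and every $\tilde u\in\mathcal U$ obeys
$$u\cdot(\tilde u-u)=\tilde u_0-1+\sum_j\dot y_j(\tilde u_j-\dot y_j)\ge\sum_j\big(|G_j|-|\dot y_j|\big)|\tilde u_j-\dot y_j|\ge0 .$$
So $u$ minimizes the norm over $\mathcal U$, and Lemma 1 applies.

*Implication 2.* Take a solution and a time at which the conclusions of Lemma 1 hold. Let $\mathcal J=\{j:p_j\ne0\}$, and put $\sigma_j=\operatorname{sign}p_j$ for $j\in\mathcal J$. A term $\theta$ is active exactly when $\theta_i=1$ for $q_i>0$ and $\theta_i=0$ for $q_i<0$. Its active leaves have a common derivative exactly when $G_ju_j=F_j$ for all $j\notin\mathcal J$, which is true for the actual input.

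Fix an active $\theta$ and freeze the inputs $u_j$, $j\notin\mathcal J$. Every choice of the remaining inputs $u'=(u_0,(u_j)_{j\in\mathcal J},v_1,v_2)$ with $\eta\cdot u'\ge c$ gives an element of $\mathcal U^\flat$, where
$$\eta=\big(1,\ (-\sigma_jG_j)_{j\in\mathcal J},\ \theta_1\mu,\ \theta_2t^2\big),$$
$$c=1-b-\sum_{j\in\mathcal J}\sigma_jF_j+\theta_1z_1+\theta_2(z_2+R^2).$$
By Lemma 1, the actual $u'$ lies in this half-space and has minimal norm in it. By continuity of the state, $c\to1$ and $|\eta|\to1$ as $t\downarrow0$, uniformly in $\theta$, $\mathcal J$ and $\sigma$. So for a.e. small $t$ we have $u'=\lambda\eta$ with $\lambda=u_0=c/|\eta|^2\in[\frac12,2]$.

This holds for every active $\theta$. Therefore $v_i=0$ if $q_i<0$, while $v_1=\lambda\mu$ if $q_1\ge0$ and $v_2=\lambda t^2$ if $q_2\ge0$.

The function $\mu=\int_0^t\sum_jp_j^2$ is nondecreasing and $o(t)$. By Lemma 3 it vanishes on an initial interval. There $p\equiv0$, so $y$ solves (5). If $R$ vanished on an initial interval, Lemma 3 would apply to $(z_2,q_2)$ with $t^2$ in place of $\mu$, and its conclusion would be false. So $y$ is persistent.

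For the version without persistence, delete $z_2,q_2,v_2$ and $\theta_2$ throughout.

*Bilinear form.* We use the classical lifting by monomials, cf. [18]. Give weight $1$ to $\tau,e,\rho,y_j,z_i$. Let $W\ge1$ bound the degrees of all $G_j,F_j,R$. Give weight $W$ to each $p_j$, and weight $2W$ to $\mu,q_1,q_2$.

In (6), every coefficient in the equation of a variable has weighted degree at most the weight of that variable. Let $x$ be the vector of all nonconstant monomials of weighted degree at most $2W$. By the product rule, $x$ obeys a bilinear system with integer coefficients. The predicates are affine in $x$.

Let $x_e$ be the lift of the initial state of (6). For an integrable input, both systems have unique trajectories, and the trajectory from $x_e$ is the lift of that of (6). The values and derivatives of the leaves agree along them, so both implications carry over.

On the whole lifted state space, $u_0$ has coefficient $1$ in every $\dot b_k$, and (7) is strictly increasing in $\rho$. Hence the instance is regular. ∎

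**Proof of Lemma 5.** For $t>0$, the solutions of (8a) are
$$(C,S)=t^3(\cos\varphi,\sin\varphi),\qquad \varphi=\varphi_0-\log t .$$
Let $Q_l$ be the time interval on which $l\pi/2<\varphi<(l+1)\pi/2$. These intervals approach $0$ as $l\to\infty$.

*From solutions to runs.* Equations (8b) say that $S\dot Y=2\dot SY$ and $C\dot Z=2\dot CZ$. So $Y/S^2$ is constant between consecutive zeros of $S$, and $Z/C^2$ is constant between consecutive zeros of $C$. For all large $l$ there are thus vectors $\omega_l$ with
$$\begin{aligned}Y&=\omega_lS^2\ \text{ on }Q_l\cup Q_{l+1}&&(l\text{ even}),\\ Z&=\omega_lC^2\ \text{ on }Q_l\cup Q_{l+1}&&(l\text{ odd}).\end{aligned} \tag{10}$$

For even $l$, the first equation of (8c) reads $(S-C)\dot w_1=(CS)^{2\delta}\Phi(\omega_{l-1},\omega_l)$ on $Q_l$. The function $S-C$ has a simple zero in $Q_l$, at which $CS\neq0$. Since $\dot w_1$ is integrable, $\Phi(\omega_{l-1},\omega_l)=0$. For odd $l$, the second equation and the simple zero of $S+C$ give the same conclusion. After reindexing, $(\omega_l)$ is a run. By (10), it is recurrent exactly when the solution is persistent.

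*From runs to solutions.* Take $\varphi_0=0$ and $w_0=0$, and define $Y,Z$ by (10). They are continuously differentiable for small $t>0$ and tend to $0$ as $t\downarrow0$. On $Q_l$, the register values are $O(\log(1/t))$. For small $t$ we have $|\dot C|,|\dot S|\le4t^2\le t$, and
$$|\dot Y|\le O(\log(1/t))\,t^2|S|\le t|S| ,$$
and likewise $|\dot Z|\le t|C|$.

On $Q_l$ with $l$ even, the right-hand side of the first equation of (8c) vanishes, and we set $\dot w_1=0$. On $Q_l$ with $l$ odd, we have $CS<0$, so $(S-C)^2\ge t^6$. There the right-hand side is $O(t^{12\delta}\log^\delta(1/t))$, hence at most $t^6$ in absolute value for small $t$. Solving for $\dot w_1$ gives $|\dot w_1|\le|S-C|$. The same argument, with the parities exchanged, defines $w_2$.

All derivatives are bounded, so we obtain a slow solution. By (10), it is persistent if the run is recurrent. ∎

**Proof of Theorem 6.** Take the trees $T_e$ from (F1) and code their nodes by natural numbers. By (F2), there is an integer polynomial $P(e,\nu,n_1,\dots,n_d)$ with the following property. For $e,\nu,n_1\in\mathbb N$, it has a zero with $n_2,\dots,n_d\in\mathbb N$ exactly when $n_1$ is a child of $\nu$ in $T_e$.

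Write $\omega=(\chi,\nu,n_1,\dots,n_d)$ and let $\Phi=\Phi_{\rm count}\Phi_{\rm accept}$, where
$$\begin{aligned}\Phi_{\rm count}&=\chi'^2+(\nu'-\nu)^2+\textstyle\sum_i(n_i'-n_i)^2(n_i'-n_i-1)^2,\\ \Phi_{\rm accept}&=(\chi'-1)^2+(\nu'-n_1)^2+\textstyle\sum_in_i'^2+P(e,\nu,n)^2 .\end{aligned}$$

A recurrent run has infinitely many accepting steps. After the first one, $n$ stays in $\mathbb N^d$. After the second one, $\nu$ stays in $\mathbb N$. Each later accepting step replaces $\nu$ by one of its children in $T_e$, and counting steps leave $\nu$ unchanged. So $T_e$ has an infinite path.

Conversely, given an infinite path, start at its root with $\chi=0$ and $n=0$. Count up to a zero of $P$ whose entry $n_1$ is the next node, accept, and repeat. This run is recurrent. Each step increases its largest component by at most $1$, so $|\omega_l|=O(l+1)$. Lemma 5 and Proposition 4 now give the first claim.

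If $\mathcal W$ is recursively enumerable, choose $P$ by (F2) so that $e\in\mathcal W$ exactly when $P(e,n)=0$ for some $n\in\mathbb N^d$. With $\omega=(n,r,s)\in\mathbb R^{3d}$, put
$$\Phi=P(e,n)^2+\sum_i\Big[(n_i'-n_i)^2+(r_i+s_i^2-n_i)^2+(r_i'-r_i-1)^2\big((r_i-n_i)^2+r_i'^2\big)\Big].$$

In a run, $n$ is a constant zero of $P(e,\cdot)$ and $r_i\le n_i$. At each step, $r_i$ either increases by $1$ or is reset from $n_i$ to $0$. So it is reset infinitely often, and between two resets it climbs from $0$ to $n_i$ in unit steps. Hence $n\in\mathbb N^d$ and $e\in\mathcal W$.

Conversely, a zero $n\in\mathbb N^d$ gives a bounded run in which $r_i$ cycles through $0,\dots,n_i$ and $s_i=\sqrt{n_i-r_i}$. Lemma 5 and the two-term version of Proposition 4 complete the proof. ∎

**Proof of Corollary 7.** The lower bounds follow from Theorem 6, applied to a $\Sigma^1_1$-complete set and to the halting set.

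For membership in $\Sigma^1_1$, code a candidate solution by a rational $\varepsilon>0$ and rational step functions $u^i$ with $\|u^{i+1}-u^i\|_{L^1}\le2^{-i}$. These converge a.e. and in $L^1$, and every integrable input arises in this way. Since the system is bilinear, Gronwall's inequality lets us compute from the code rational step functions $x^i$ that converge uniformly to the trajectory $x$.

By Tarski's quantifier elimination, the graph of either controller is a computable Boolean combination of conditions $\pi(t,x,u)>0$, with $\pi$ a rational polynomial. At a time of convergence, $\pi(t,x(t),u(t))>0$ holds if and only if
$$\exists j\ge1\ \ \forall i\ge j:\quad\pi(t,x^i(t),u^i(t))>1/j .$$
Consider the set of times at which $u(t)$ is not a minimizer. Up to a null set, it is obtained from semialgebraic subsets of $[0,\varepsilon]$, computable from the code, by a bounded number of alternating countable unions and intersections. Its measure is therefore an iterated limit of reals computable from the code, and the vanishing of this measure is an arithmetical condition. Solvability asserts that a code satisfying this condition exists. ∎

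**Proof of Proposition 8.** Discard the leaves that are inactive at $(t_0,x_0)$, which does not change $b$ nearby. On a compact neighborhood of this point there are $\bar u$ and $\kappa>0$ with $a_k\cdot\bar u\ge c_k+\kappa$ for all $k$.

For $\nu\in\mathbb N$, let $u^\nu(t,x)$ minimize $|u|$ subject to $a_k\cdot u\ge c_k-\nu(b_k-b)$ for all $k$. By Slater's condition, $u^\nu$ is continuous, and $|u^\nu|\le|\bar u|$. It has the form $\sum_k\lambda_k^\nu a_k$ with Lagrange multipliers $\lambda^\nu_k\ge0$, which we choose measurably. Complementary slackness gives
$$|u^\nu|^2\le\sum_k\lambda^\nu_kc_k,\qquad\sum_k\lambda_k^\nu\big(\kappa+\nu(b_k-b)\big)\le u^\nu\cdot(\bar u-u^\nu)\le|\bar u|^2 . \tag{11}$$

By Peano's theorem, the feedbacks $u^\nu$ have trajectories on a common interval. Along a subsequence, these converge uniformly and the multipliers converge weakly-* in $L^\infty$ to some $\lambda_k\ge0$. The limit is a trajectory of (1) with input $u=\sum_k\lambda_ka_k$.

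By (11) and weak lower semicontinuity, we have a.e. that $\lambda_k=0$ for inactive $k$ and $|u|^2\le\sum_k\lambda_kc_k$. The inequality $\frac d{dt}b\ge-\alpha(b)$ holds for each $\nu$ and passes to the limit in integrated form. So $u\in\mathcal U$ a.e. by Lemma 1. Finally, every $v\in\mathcal U$ satisfies $u\cdot v\ge\sum_k\lambda_kc_k\ge|u|^2$, so $u$ is minimal. ∎

**Proof of Theorem 9.** By Lemma 1, it suffices to treat the exact controller. Let $t_0=0$, let $r$ solve $\dot r=-\alpha(r)$ with $r(0)=b(0,x_0)$, and put $H_k=b_k-r$. Along trajectories,
$$\dot H_k=a_k\cdot u+\ell_k(t,x),$$
with $a_k$ constant and $\ell_k$ analytic.

We construct a formal series $u=\sum_ju_jt^j$, where now $u_j\in\mathbb R^m$. The coefficient of $t^{j+1}$ in $H_k$ is $(a_k\cdot u_j-c_{kj})/(j+1)$, where $c_{kj}$ depends only on $u_0,\dots,u_{j-1}$. For active leaves, $c_{k0}=c_k(0,x_0)$.

*Step 1: choice of the coefficients.* Let $\mathcal D_0$ be the set of active terms at $(0,x_0)$, and let $K_0(D)=A_D$. At stage $j$ we have a nonempty family $\mathcal D_j$ and sets $K_j(D)$ such that, for $D\in\mathcal D_j$,
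$$a_k\cdot d\ge0\ \ \forall k\in K_j(D)\quad\Longrightarrow\quad(u_0\cdot d,\dots,u_{j-1}\cdot d)\ge_{\rm lex}0 . \tag{12}$$
For $j=0$ this is vacuous.

Let $P_D=\{v:a_k\cdot v\ge c_{kj}\ \forall k\in K_j(D)\}$. This polyhedron is nonempty. For $j=0$, this is Assumption 1. For $j\ge1$, the construction below gives $a_k\cdot u_0=c_{k0}$ on $K_j(D)$. If $\bar u$ is strictly feasible for $D$ at $(0,x_0)$, then $a_k\cdot(\bar u-u_0)>0$ on $K_j(D)$, and a large multiple of $\bar u-u_0$ lies in $P_D$.

Choose $u_j\in\bigcup_{D\in\mathcal D_j}P_D$ to minimize lexicographically
$$\Lambda(v)=\big(u_0\cdot v,\ \dots,\ u_{j-1}\cdot v,\ |v|^2\big).$$
A minimizer exists. Indeed, a recession direction $d$ of the face of $P_D$ on which the first $i<j$ entries are minimal is orthogonal to $u_0,\dots,u_{i-1}$. So $u_i\cdot d\ge0$ by (12), and the next linear program attains its minimum. The last entry attains its minimum on any nonempty polyhedron.

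Now put
$$\mathcal D_{j+1}=\{D\in\mathcal D_j:u_j\in P_D\},\qquad K_{j+1}(D)=\{k\in K_j(D):a_k\cdot u_j=c_{kj}\}.$$
If $D\in\mathcal D_{j+1}$ and $a_k\cdot d\ge0$ on $K_{j+1}(D)$, then $u_j+sd\in P_D$ for small $s>0$. Hence $\Lambda(u_j+sd)-\Lambda(u_j)\ge_{\rm lex}0$ for all these $s$, which proves (12) at stage $j+1$.

*Step 2: convergence.* The sets decrease, so they stabilize at a family $\mathcal D_\infty\neq\emptyset$ and sets $K(D)$. Every term outside $\mathcal D_\infty$ has a leaf whose series $H_k$ has a negative leading coefficient. For $D\in\mathcal D_\infty$, the series $H_k$ is zero if $k\in K(D)$, and it has a positive leading coefficient for all other $k\in D$.

Fix $D\in\mathcal D_\infty$, and let $A$ be the matrix with rows $a_k^T$, $k\in K(D)$. Applying (12) to $\pm d$ with $Ad=0$ shows that all $u_j$ lie in the row space of $A$. Since $Au=-\ell$, where $\ell=(\ell_k)_{k\in K(D)}$, we get $u=-A^+\ell(t,x)$ with the pseudoinverse $A^+$. If $K(D)$ is empty, this reads $u=0$. The formal trajectory thus solves an analytic differential equation, so it converges, and so does $u$.

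*Step 3: minimality.* Suppose first that $u\not\equiv0$. Then $K(D)\ne\emptyset$ for all $D\in\mathcal D_\infty$. For small $t>0$ we therefore have $b=r$, the active terms are those in $\mathcal D_\infty$, and $A_D=K(D)$. The input $u(t)$ satisfies all their constraints with equality.

The cone $\{d:a_k\cdot d\ge0\ \forall k\in K(D)\}$ is finitely generated. Applying (12) to its generators gives $u(t)\cdot d\ge0$ on the whole cone for small $t$. For $v\in\mathcal U_D$, the difference $v-u(t)$ lies in this cone, so $|v|\ge|u(t)|$. Hence $u(t)$ minimizes the norm over $\mathcal U$.

Suppose next that $u\equiv0$. For small $t\ge0$, the function $b-r$ coincides with one of the analytic functions $H_k$. It is nonnegative and vanishes at $0$, so it is nondecreasing for small $t$. Thus $\frac d{dt}b\ge-\alpha(r)\ge-\alpha(b)$. By Lemma 1, $0\in\mathcal U$ a.e., and this input is minimal.

*Step 4: continuation.* Every minimizer over $\mathcal U$ has the form $A^+c$, where $A$ has some of the constant rows $a_k^T$ and $c$ has the corresponding entries $c_k$. Under the additional hypotheses, this gives $|\dot x|\le M(1+|x|)$ for a constant $M$. A maximal solution, which exists by Zorn's lemma, therefore extends to the right endpoint of its interval, with $b\ge0$ there. By the local result, this endpoint is the end of $\mathcal T$. ∎
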